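# The Critical Training Horizon for Polynomial Feedback Laws in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-independent feedback law can be learned by minimizing, over polynomials of degree $n$, the closed loop cost of finitely many trajectories on $[0,T]$. We ask how large $T$ must be for a low training cost to imply stability. We treat controllable linear-quadratic problems in dimension $d\ge2$ with a positive definite cost, a Diophantine optimal closed loop spectrum, and training points which excite every mode. Let $T_n^*$ be the horizon beyond which every law that trains at least as well as the Riccati law is locally exponentially stabilizing. If some eigenvalue is not real, then $T_n^*\asymp n^{d-1}$. If all eigenvalues are real, then $T_n^*=O(n^{d-1/2})$. This order is attained for one input, a badly approximable spectrum, and one training point in an explicit open cone. In that case, for $d\ge3$ and sufficiently small penalties, the minimizers change behavior at the same scale. On long horizons well below it they obtain almost the whole advantage of the time-dependent optimal control over the Riccati law. Well above it they obtain an exponentially small fraction.

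**Keywords:** optimal feedback control, learning theory, polynomial approximation, horizon truncation, sliding modes, exponential sums.

## 1. Introduction

Kunisch, Vásquez-Varas and Walter (2022), building on Kunisch and Walter (2021), compute feedback laws for infinite horizon problems without solving the Hamilton-Jacobi-Bellman equation. They insert a polynomial $v$ of degree $n$ into $u=-\beta^{-1}B^\top\nabla v(y)$ and minimize the penalized cost of finitely many trajectories up to a time $T$. They prove convergence on the training set along suitable sequences of degrees, horizons and penalties. Their generalization result assumes that the learned law is exponentially stabilizing.

The learned law does not depend on time, whereas the truncated problem rewards switching the control off shortly before $T$. A polynomial may be able to read the time from the state and collect this reward. For how long can a polynomial of degree $n$ do so, and which horizon makes a low training cost a guarantee of stability?

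We study these questions for linear-quadratic problems. There the value function belongs to every ansatz space, so the approximation error plays no role. Under generic hypotheses on the optimal closed loop spectrum and the training set, the required horizon has order $n^{d-1}$ when some mode oscillates. For real spectra it has order at most $n^{d-1/2}$. This exponent is attained by single-input problems with a badly approximable spectrum and one training point in an open cone. The extra factor $\sqrt n$ comes from sliding along an algebraic hypersurface which follows the optimal trajectory. We also show that a penalty no smaller than the truncation error removes the dependence on the degree.

In receding horizon control a fixed, sufficiently long horizon gives stability under standard assumptions (Jadbabaie and Hauser, 2005; Grüne, 2009). The same is true for receding horizon policy gradient methods with linear gains (Zhang and Başar, 2023). Razin et al. (2024) study how linear laws extrapolate from finitely many initial states. Kunisch and Vásquez-Varas (2024) prove convergence for costs averaged over an open set of initial states. To our knowledge, the horizon needed for a given degree has not been determined before.

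The closest analytic results are the Bernstein-Walsh inequalities on exponential curves of Coman and Poletsky (2010) and Kadyrov and Lawrence (2014). Their sharp constant has logarithm of order $n^d\log n$, so it is offset by the truncation error only for $T$ of that order. We reach shorter horizons by comparing a polynomial with its largest monomial along a long piece of the curve.

Sections 2 and 3 describe the problem, and Section 4 states the main results. Section 5 studies polynomials along optimal trajectories, and Section 6 treats the penalty. The theorems are proved in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$. The set $\Lambda_n\subset\mathbb N^d$ consists of the multi-indices of total degree at most $n$. Positive constants $c,C$ may change from line to line. They may depend on the control problem, the domain and the training set, but never on $n$ or $T$. We write $a\asymp b$ for $cb\le a\le Cb$.

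## 2. Statement of the Problem

Let $d\ge2$, let $(A,B)\in\mathbb R^{d\times d}\times\mathbb R^{d\times m}$ be controllable, let $Q$ be symmetric positive definite, and let $\beta>0$. Consider

$$\min_u\ \frac12\int_0^\infty\big(y^\top Qy+\beta|u|^2\big)\,dt,\qquad y'=Ay+Bu,\quad y(0)=y_0. \tag{1}$$

The value function is $V(y)=\frac12y^\top\Pi y$, where $\Pi$ is the stabilizing solution of the Riccati equation. Denote the eigenvalues of $A_*=A-\beta^{-1}BB^\top\Pi$ by $-\mu_1,\dots,-\mu_d$, with $0<\operatorname{Re}\mu_1\le\dots\le\operatorname{Re}\mu_d$.

**(H1)** There are $c_0>0$ and $\kappa\ge d-1$ such that $|q\cdot\mu|\ge c_0|q|^{-\kappa}$ for all $q\in\mathbb Z^d\setminus\{0\}$.

Almost every spectrum satisfies (H1) for every $\kappa>d-1$. A real spectrum is *badly approximable* if $\kappa=d-1$ is possible. By (H1), two eigenvalues with different indices are distinct, and they have the same real part only if they are conjugate.

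Choose nonzero linear forms $x_j$ with $x_j(A_*y)=-\mu_jx_j(y)$, taking conjugate forms for conjugate eigenvalues. Fix $\Omega=(-l,l)^d$ and training points $y_0^1,\dots,y_0^I$.

**(H2)** The optimal trajectories $y_i^*(t)=e^{tA_*}y_0^i$ stay in $\Omega$, and $x_j(y_0^i)\ne0$ for all $i,j$.

We normalize $x_j(y_0^1)=1$ and put

$$\rho=e^{-T\operatorname{Re}\mu_1},\qquad H_n=\begin{cases}n^{d-1/2}&\text{if all }\mu_j\text{ are real},\\ n^{d-1}&\text{otherwise}.\end{cases}$$

Controls will be described by their deviation $w=u+\beta^{-1}B^\top\Pi y$ from the Riccati law. Then $y'=A_*y+Bw$, and the Riccati equation gives

$$\frac{d}{dt}V(y)+\frac12\big(y^\top Qy+\beta|u|^2\big)=\frac\beta2|w|^2. \tag{2}$$

Let $J_i(w)$ be the cost on $[0,T]$ with initial state $y_0^i$.

**Lemma 1.** *Assume (H1), (H2) and $T\ge1$. Then $\sup_{[0,T]}|y-y_i^*|\le C\|w\|$, and*

$$J_i(w)-J_i(0)=\mathcal Q(w)-\langle p_i,w\rangle,\qquad p_i(t)=B^\top e^{(T-t)A_*^\top}\Pi y_i^*(T), \tag{3}$$

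*where $\mathcal Q$ is a quadratic form with $c\|w\|^2\le\mathcal Q(w)\le\frac\beta2\|w\|^2$. Moreover, $\|p_i\|\asymp\rho$ and $J_i(0)-\min J_i\asymp\rho^2$. The minimizer of $J_i$ has the form $\rho B^\top e^{(T-t)A_*^\top}a$ with $|a|\le C$.*

*Proof.* The difference $\eta=y-y_i^*$ solves $\eta'=A_*\eta+Bw$, $\eta(0)=0$, which gives the first bound. Integrating (2) gives (3) with $\mathcal Q(w)=\frac\beta2\|w\|^2-V(\eta(T))$. By (2) again, $\mathcal Q(w)$ is the cost from the initial state $0$. Hence it dominates $c(\|\eta\|^2+\|w-\beta^{-1}B^\top\Pi\eta\|^2)$, and therefore $c\|w\|^2$.

Controllability gives $\|p_i\|\asymp|y_i^*(T)|\asymp\rho$. This yields the size of the minimum and the bound $C\rho$ for the norm of the minimizer. Its form follows from the optimality condition $\beta w=B^\top e^{(T-t)A_*^\top}\Pi y(T)$. ∎

## 3. Polynomial Learning Problem

For $n\ge2$, let $\mathcal V_n$ consist of the real polynomials $v=\sum\theta_\alpha(y/l)^\alpha$ of degree at most $n$ with $v(0)=0$ and $\nabla v(0)=0$. The law $u=-\beta^{-1}B^\top\nabla v(y)$ has the deviation

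$$w_v=-\beta^{-1}B^\top\nabla(v-V).$$

Let $y_i$ be its trajectory from $y_0^i$, and let $\mathcal J_T(v)$ be the mean cost of these trajectories on $[0,T]$. We set $\mathcal J_T(v)=\infty$ if one of them leaves $\overline\Omega$. For $\gamma>0$ and fixed $r\in[0,1]$, the learning problem is

$$\min_{v\in\mathcal V_n}\ \mathcal J_T(v)+\gamma\Big(\frac{1-r}2|\theta|_2^2+r|\theta|_1\Big). \tag{4}$$

Since $V$ is feasible, solutions exist by Theorem 1 of Kunisch, Vásquez-Varas and Walter (2022).

We call $v$ *stabilizing* if all eigenvalues of the closed loop linearization at $0$ have negative real part, and *repelling* if all have positive real part. A repelling law has infinite cost on $[0,\infty)$ from every nonzero initial state. One example is the quadratic polynomial $V_-$ for which $-V_-$ is the value function of (1) with $A$ replaced by $-A$.

The *critical horizon* is

$$T_n^*=\sup\{T:\ \mathcal J_T(v)\le\mathcal J_T(V)\text{ for some }v\in\mathcal V_n\text{ which is not stabilizing}\}.$$

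We measure the overfitting of the horizon by

$$\mathcal R_T(v)=\frac{\mathcal J_T(V)-\mathcal J_T(v)}{\mathcal J_T(V)-I^{-1}\sum_i\min J_i}\le1 .$$

This is the fraction that $v$ obtains of the advantage of the optimal open loop controls on $[0,T]$ over the Riccati law.

## 4. Stability and Overfitting

The first result requires no bound on the coefficients of $v$.

**Theorem 1.** *Assume (H1) and (H2). There is $C_0>0$ with the following property. Let $n\ge2$, $\delta\ge0$ and $\varepsilon:=\rho+\delta\le e^{-8C_0H_n}$. If $v\in\mathcal V_n$ and $\mathcal J_T(v)\le\mathcal J_T(V)+\delta^2$, then*

$$|w_v(y)|\le e^{C_0H_n}\varepsilon|y|\qquad\text{for }|y|\le e^{-C_0H_n}. \tag{5}$$

*Furthermore, $v$ is stabilizing, its training trajectories tend to $0$, and*

$$\mathcal J_\infty(v)\le\mathcal J_\infty(V)+C\varepsilon^2,\qquad \mathcal R_T(v)\le\rho^{1/4}.$$

**Theorem 2.** *Assume (H1) and (H2). There are $c,T_0>0$ such that, whenever $T_0\le T\le cn^{d-1}$, some repelling $v\in\mathcal V_n$ satisfies $\mathcal J_T(v)<\mathcal J_T(V)$.*

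For real spectra a different construction reaches longer horizons. Set

$$\vartheta=\frac12+\frac{d-1}{\kappa-d+2}.$$

Then $\vartheta>1$ for $\kappa<d$, and $\vartheta=d-\frac12$ for $\kappa=d-1$.

**Theorem 3.** *Let $m=I=1$ and let the spectrum be real. Assume (H1) with $\kappa<d$, (H2), and*

$$\frac{\mu_d\,x_1(B)\,x_d(y_0^1)}{\mu_1\,x_d(B)\,x_1(y_0^1)}<1. \tag{6}$$

*There is $\mathcal R_0\in(0,1]$, with $\mathcal R_0=1$ if $d\ge3$, such that the following holds. For every $\varepsilon\in(0,\mathcal R_0)$ there are $c,T_0>0$ such that, whenever $T_0\le T\le cn^\vartheta$, some repelling $v\in\mathcal V_n$ satisfies*

$$\mathcal R_T(v)>\mathcal R_0-\varepsilon .$$

*For each such pair $(n,T)$, every solution of (4) satisfies this inequality if $\gamma$ is sufficiently small.*

Together these theorems give the critical horizon.

**Corollary 1.** *Assume (H1) and (H2), and let $n$ be large.*

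1. *If some eigenvalue is not real, then $T_n^*\asymp n^{d-1}$.*
2. *If the spectrum is real, then $cn^{d-1}\le T_n^*\le Cn^{d-1/2}$.*
3. *If in addition $m=I=1$ and (6) holds, then $T_n^*\asymp n^{d-1/2}$ for badly approximable spectra, and $T_n^*=n^{d-1/2+o(1)}$ for almost every real spectrum.*

**Remark 1.** Condition (6) defines an open cone, which every optimal trajectory with $x_1\ne0$ eventually enters. Every real spectrum occurs. Indeed, take the chain of $d$ integrators with $\beta=1$ and $Q=\operatorname{diag}(q_0,\dots,q_{d-1})$, where $\prod_j(z+\mu_j^2)=z^d+\sum_kq_kz^k$. The choice $\mu_j=2^{(j-1)/d}$ is badly approximable.

## 5. Polynomials along Optimal Trajectories

We assume (H1) and (H2) in this section. Along $y_1^*$ the monomial $x^\alpha$ equals $e^{-t\alpha\cdot\mu}$. The first lemma limits the cancellation in sums of these exponentials. Its proof builds a biorthogonal function from an entire function, as in the moment method of Fattorini and Russell (1971).

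**Lemma 2.** *There is $C_1$ such that, for all $n\ge2$ and all complex $(c_\alpha)_{\alpha\in\Lambda_n}\ne0$, the functions*

$$g(t)=\sum_\alpha c_\alpha e^{-t\alpha\cdot\mu},\qquad M(t)=\max_\alpha|c_\alpha e^{-t\alpha\cdot\mu}|$$

*satisfy $\int_0^{C_1H_n}|g|/M\,dt\ge e^{-C_1H_n}$.*

*Proof. Step 1.* Fix $\alpha\in\Lambda_n$ and put

$$F(\zeta)=\prod_{\alpha'\in\Lambda_n\setminus\{\alpha\}}\Big(1-\frac{\zeta^3}{\lambda_{\alpha'}^3}\Big),\qquad\lambda_{\alpha'}=(\alpha'-\alpha)\cdot\mu .$$

Let $k=1$ for a real spectrum and $k=2$ otherwise. At most $Cn^{d-k}(1+R)^k$ of the $\lambda_{\alpha'}$ have modulus at most $R$. To see this, fix all entries of $\alpha'$ except one, or except two which belong to a conjugate pair. Also $|\lambda_{\alpha'}|\ge cn^{-\kappa}$ for $\alpha'\ne\alpha$. Splitting into the unit disc and dyadic annuli gives

$$\log|F(\zeta)|\le Cn^{d-k}\Big(\log n+\log(1+|\zeta|)+\sum_{i\ge0}2^{ik}\log(1+8^{-i}|\zeta|^3)\Big)\le Cn^{d-k}(\log n+|\zeta|^k).$$

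For $k=1$ use $|\zeta|\le n^{1/2}+n^{-1/2}|\zeta|^2$. In both cases we obtain

$$|F(\zeta)|\le e^{a(n+|\zeta|^2)},\qquad a=CH_n/n\ge1,$$

with $a$ independent of $\alpha$.

*Step 2.* The function $\Phi(\zeta)=F(\zeta)e^{2a\zeta^2}$ satisfies $|\Phi(p+iq)|\le e^{an+3ap^2-aq^2}$. Hence

$$K(s)=\frac1{2\pi}\int_{\mathbb R}\Phi(p+iq)e^{s(p+iq)}\,dq$$

does not depend on $p$. Taking $p=-s/(6a)$ gives $|K(s)|\le e^{an-s^2/(12a)}$. By Fourier inversion, $\int K(s)e^{-\zeta s}ds=\Phi(\zeta)$ for all complex $\zeta$. Since $\Phi(0)=1$ and $\Phi(\lambda_{\alpha'})=0$ for $\alpha'\ne\alpha$, for every $t_0$ we have

$$c_\alpha e^{-t_0\alpha\cdot\mu}=\int_{\mathbb R}K(s)e^{s\alpha\cdot\mu}g(t_0+s)\,ds. \tag{7}$$

*Step 3.* Let $r_\alpha=\operatorname{Re}\alpha\cdot\mu$ and $\tau=(12\operatorname{Re}\mu_d+L)an$, with $L$ chosen below. Select $\alpha$ maximizing $|c_\alpha|e^{-\tau r_\alpha+6ar_\alpha^2}$, and put $t_0=\tau-12ar_\alpha\in[Lan,\tau]$. By maximality,

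$$|c_{\alpha'}|e^{-t_0r_{\alpha'}}\le|c_\alpha|e^{-t_0r_\alpha}e^{-6a(r_{\alpha'}-r_\alpha)^2}\qquad\text{for all }\alpha'.$$

Consequently $e^{sr_\alpha}M(t_0+s)\le|c_\alpha|e^{-t_0r_\alpha}e^{s^2/(24a)}$, and (7) yields

$$1\le e^{an}\int_{\mathbb R}e^{-s^2/(24a)}\frac{|g|}{M}(t_0+s)\,ds .$$

Since $|g|/M\le(n+1)^d$, the range $|s|>Lan$ contributes at most $\frac12$ if $L=L(d)$ is large. Thus $\int_0^{\tau+Lan}|g|/M\,dt\ge\frac12e^{-an}$. As $an=CH_n$, the lemma follows. ∎

The next lemma gives a polynomial which separates the origin from the training trajectories. Its coefficients are estimated along lattice lines, as in Coman and Poletsky (2010).

**Lemma 3.** *There are $c,C_2>0$ with the following property. For $k\ge1$ and $N=(k+1)^d-1$, there is a real polynomial $\chi$ of degree at most $Idk$ such that $\chi(0)=1$, $|\nabla\chi|\le e^{C_2N}$ on $\overline\Omega$, and*

$$|\chi(y_i^*(t))|\le e^{-N}\qquad\text{for }0\le t\le ck^{d-1},\quad i=1,\dots,I.$$

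*Proof.* Let the multi-indices range over $\{0,\dots,k\}^d$, and set

$$c_\alpha=\frac{\prod_{\alpha'\ne0}\alpha'\cdot\mu}{\prod_{\alpha'\ne\alpha}(\alpha'-\alpha)\cdot\mu},\qquad\chi_i(y)=\sum_\alpha c_\alpha\frac{x(y)^\alpha}{x(y_0^i)^\alpha}.$$

Then $\chi_i(0)=1$, and $\chi_i$ is real by conjugation symmetry.

On each lattice line parallel to $e_1$, the numbers $(\alpha'-\alpha)\cdot\mu$ form an arithmetic progression. Their ordered moduli $m_0\le\dots\le m_k$ satisfy $m_j\ge j|\mu_1|/2$. Also $m_0\ge ck^{-\kappa}$, unless $m_0$ is the omitted zero. Each line therefore contributes at least $(k/C)^{k+1}$ to the modulus of the denominator. Hence $|c_\alpha|\le e^{CN}$, and $|\chi_i|+|\nabla\chi_i|\le e^{C'N}$ on $\overline\Omega$ for some $C'$.

Up to sign, $\chi_i(y_i^*(t))$ is $\prod_{\alpha'\ne0}\alpha'\cdot\mu$ times the divided difference of $\lambda\mapsto e^{-\lambda t}$ at the $N+1$ points $\alpha\cdot\mu$. These lie in the closed right half-plane, so the Hermite-Genocchi formula bounds the divided difference by $t^N/N!$. Thus

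$$|\chi_i(y_i^*(t))|\le(Ckt/N)^N\le e^{-(1+IC')N}$$

for $t\le ck^{d-1}$ with $c$ small. Take $\chi=\prod_i\chi_i$. ∎

For real spectra we now construct the sliding surface. As in the rational approximation of Newman (1964), different monomials dominate at different scales. Write $\mu'=(\mu_1,\dots,\mu_{d-1})$.

**Lemma 4.** *Let the spectrum be real and let $\epsilon_0\in(0,1)$. For all large $n$ there are a number $\Theta\asymp n^\vartheta$, a real polynomial $g$ of degree at most $Cn$ with $g(0)=0$, and $\psi\in C^\infty(\mathbb R^{d-1})$ with the following properties. The constants may depend on $\epsilon_0$.*

*(a) At every point $(e^{2z_1},\dots,e^{2z_{d-1}},e^{2\psi(z)})$ we have $g=0$ and $\partial_dg>0$.*

*(b) On $\mathbb R^{d-1}$ we have $|\nabla\psi-\frac{\mu_d}{\mu_1}e_1|\le\epsilon_0$ and $|\nabla^2\psi|\le Cn$.*

*(c) For $0\le t\le\Theta$ we have $|\psi(-t\mu')+\mu_dt|+|\mu'\cdot\nabla\psi(-t\mu')-\mu_d|\le e^{-\Theta}$.*

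*Proof. Step 1: exponents.* For $Y\ge1$ the convex body $\{|q|\le Y,\ |q\cdot\mu|\le c_0Y^{-\kappa}/2\}$ contains no nonzero integer point and has volume at least $cY^{d-1-\kappa}$. By Minkowski's second theorem (Cassels, 1959), the product of its volume and its successive minima is at most $2^d$. So its dilate by $CY^{\kappa-d+1}$ contains $d$ independent integer vectors. Rounding coordinates with respect to these vectors, we find for every $a\in\mathbb R^d$ an $\alpha\in2\mathbb Z^d$ with

$$|\alpha-a|\le CY^{\kappa-d+2},\qquad|(\alpha-a)\cdot\mu|\le CY^{1-d}.$$

Fix a small $\epsilon_1>0$. Choose $Y$ so that the first bound equals $\epsilon_1n$, and call the second bound $h/8$. Put $N=\lfloor\epsilon_1n/h\rfloor$ and $\Theta=\sqrt{N/h}$. Then

$$h\asymp n^{1/2-\vartheta},\qquad\Theta\asymp n^\vartheta,\qquad N/\Theta\asymp\sqrt n .$$

The vector $\nu=e_d-\frac{\mu_d}{\mu_1}e_1$ is orthogonal to $\mu$. Taking $a=(-1)^kn\nu+kh\mu/|\mu|^2$ for $|k|\le N$, we obtain $\alpha^k\in2\mathbb Z^d$ with

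$$|\alpha^k-(-1)^kn\nu|\le(1+|\mu|^{-1})\epsilon_1n,\qquad\alpha^k\cdot\mu=h\tau_k,\qquad|\tau_k-k|\le\tfrac18. \tag{8}$$

*Step 2: coefficients.* Put $\tau_k=k$ for $|k|>N$. The entire function

$$F(\zeta)=\sin(\pi\zeta)\prod_{|k|\le N}\frac{\zeta-\tau_k}{\zeta-k}$$

has exactly the simple zeros $\tau_k$. A factor with $|\zeta-k|\ge\frac12$ differs from $1$ by at most $1/(8|\zeta-k|)$, and these quantities sum to $O(\log N)$. Therefore

$$N^{-C}\le(-1)^kF'(\tau_k)\le N^C,\qquad|F(\zeta)|\ge N^{-C}e^{\pi\Theta}\quad\text{for }|\operatorname{Im}\zeta|=\Theta .$$

Let $|\tau|\le N/2$ and $j\in\{0,1\}$. Integrate $\zeta^je^{-(\zeta-\tau)^2/\Theta}/F(\zeta)$ around the strip $|\operatorname{Im}\zeta|\le\Theta$, closing the contour at large half-integers. Since $\pi-1>2$, the residue theorem gives

$$\Big|\sum_{k\in\mathbb Z}\frac{\tau_k^j\,e^{-(\tau_k-\tau)^2/\Theta}}{F'(\tau_k)}\Big|\le N^Ce^{-2\Theta}.$$

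The terms with $|k|>N$ total at most $N^Ce^{-N^2/(8\Theta)}\le N^Ce^{-2\Theta}$. For $j=0$, the term with $k$ nearest to $\tau$ has modulus at least $N^{-C}$.

For $U\in\mathbb R^d$ define

$$c_k=\frac{e^{-(\tau_k-N/2)^2/\Theta}}{F'(\tau_k)},\qquad\hat g(U)=\sum_{|k|\le N}c_ke^{\alpha^k\cdot U},\qquad Z(U)=\sum_{|k|\le N}|c_k|e^{\alpha^k\cdot U}.$$

For $0\le t\le\Theta$ take $\tau=(N-t\Theta h)/2\in[0,N/2]$. The numbers $c_ke^{-th\tau_k}$ are then a common positive multiple of the terms above with $j=0$. Hence

$$|\hat g|+|\mu\cdot\nabla\hat g|\le\eta Z\quad\text{at }U=-t\mu,\qquad\eta=N^Ce^{-2\Theta}. \tag{9}$$

*Step 3: the graph.* The sign of $c_k$ is $(-1)^k$. So (8) gives, on all of $\mathbb R^d$,

$$|\nabla\hat g-nZ\nu|\le(1+|\mu|^{-1})\epsilon_1nZ,\qquad|\nabla^2\hat g|\le Cn^2Z .$$

For small $\epsilon_1$ we have $\partial_d\hat g\ge nZ/2$, and $\hat g\to\pm\infty$ as $U_d\to\pm\infty$. Thus the zero set of $\hat g$ is a smooth graph $U_d=\psi(z)$. Implicit differentiation gives (b) if $\epsilon_1$ is small enough.

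Over distances $1/n$, the function $Z$ changes by a bounded factor. By (9), therefore, $|\psi(-t\mu')+\mu_dt|\le C\eta/n$. At the corresponding point of the graph, $|\mu\cdot\nabla\hat g|\le Cn\eta Z$. Dividing by $\partial_d\hat g$ proves (c) for large $n$.

Finally, (a) holds for $g(X)=(X_1\cdots X_d)^J\sum_kc_kX^{\alpha^k/2}$, where the integer $J\le Cn$ makes all exponents positive. ∎

## 6. Generalization and the Penalty

Theorems 2 and 3 place no bound on the coefficients. A penalty of the size of the truncation error excludes the effect, whatever the degree. The proof uses that an optimal trajectory is a set of uniqueness for analytic functions. See Shumaylov et al. (2025) for this idea in system identification.

**Proposition 1.** *Assume (H1) and (H2). Let $v_k$ solve (4) with arbitrary degrees $n_k\ge2$ and with $e^{-2T_k\operatorname{Re}\mu_1}\le\gamma_k\to0$. Then $w_{v_k}\to0$ in $C^1_{loc}(\Omega)$. In particular, $v_k$ is stabilizing for large $k$.*

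*Proof.* Comparison with $V$ bounds the optimal value of (4) by $\mathcal J_{T_k}(V)+C\gamma_k$. Lemma 1 gives $\mathcal J_{T_k}(v_k)\ge\mathcal J_{T_k}(V)-C\gamma_k$. Hence the coefficients of $v_k$ are uniformly bounded, and the $w_{v_k}$ form a normal family on the polydisc $\{|y_j|<l\}\subset\mathbb C^d$.

By (3), the deviation along the first training trajectory tends to zero in $L^2$. By Lemma 1 this trajectory tends uniformly to $y_1^*$. So every limit of the $w_{v_k}$ vanishes on $y_1^*$.

If $\sum c_\alpha x^\alpha$ is the Taylor series of such a limit, then $\sum c_\alpha e^{-t\alpha\cdot\mu}=0$ for large $t$. Suppose that some $c_\alpha$ is nonzero. After rescaling, the finitely many nonzero terms with least $\operatorname{Re}\alpha\cdot\mu$ form a trigonometric polynomial which tends to zero. Its frequencies are distinct by (H1), so this is impossible. Thus every limit is zero. ∎

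**Remark 2.** For $\gamma\le\rho^2$, solutions of (4) satisfy the cost hypothesis of Theorem 1 with $\delta=C\rho$. Together with Proposition 1, this gives $\gamma_0,C>0$ such that every solution of (4) is stabilizing whenever $0<\gamma\le\gamma_0$ and $T\ge CH_n$.

## 7. Conclusion

For linear-quadratic problems satisfying (H1) and (H2), the horizon at which the training cost guarantees stability grows as a power of the degree. The exponent is $d-1$ if a mode oscillates. It is at most $d-\frac12$ otherwise, with equality in the cases of Corollary 1(3).

The lower bounds produce repelling laws which train better than the Riccati law. Theorem 3 also shows that exact minimizers overfit, but we do not claim that exact minimizers are unstable. Nonlinear dynamics remain open, as does the exact exponent for real spectra outside Corollary 1(3).

## Appendix

*Proof of Theorem 1.* Write $H=H_n$. We take $C_0$ large, so that in particular $T\ge\max\{1,C_1H\}$. Averaging (3) gives $\|w_v(y_i)\|\le C\varepsilon$. Hence $|y_i-y_i^*|\le C\varepsilon$ on $[0,T]$.

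Let $f=\sum c_\alpha x^\alpha$ be a nonzero component of $w_v$, so that $c_0=0$. Define $g$ and $M$ as in Lemma 2. On $[0,C_1H]$ we have

$$x_j(y_1(t))=e^{-\mu_jt}\big(1+O(e^{CH}\varepsilon)\big),\qquad\text{and hence}\qquad|f(y_1(t))-g(t)|\le e^{CH}\varepsilon M(t).$$

Since $M$ is nonincreasing, Lemma 2 and the Cauchy-Schwarz inequality give

$$e^{-C_1H}\le\frac{C\sqrt H\,\varepsilon}{M(C_1H)}+e^{CH}\varepsilon .$$

The last term can be absorbed on the left. So $M(C_1H)\le e^{CH}\varepsilon$, that is,

$$|c_\alpha|\le e^{CH}\varepsilon\,e^{C_1H\operatorname{Re}\alpha\cdot\mu}.$$

Summing over $\alpha\ne0$ on the set where all $|x_j|\le e^{-C_1H\operatorname{Re}\mu_d}$ proves (5).

By (2) and (5), $\frac d{dt}V(y)\le-c|y|^2$ in the ball in (5). The points $y_i(T)$ have norm at most $C\varepsilon$, so they lie in a sublevel set of $V$ inside this ball. Thus $v$ is stabilizing and $y_i\to0$ exponentially. Integrating (2) gives the bound for $\mathcal J_\infty(v)$.

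For the last assertion we may assume $\mathcal J_T(v)\le\mathcal J_T(V)$, and hence take $\delta=0$. On $[0,T/2]$, the $L^2$ norm of $p_i$ is at most $C\rho^{3/2}$. On $[T/2,T]$ we have $|y_i|\le C\rho^{1/2}$, so (5) applies, and $\|p_i\|_{L^1}\le C\rho$. Therefore

$$\langle p_i,w_v(y_i)\rangle\le Ce^{C_0H}\rho^{5/2}.$$

Lemma 1 now gives $\mathcal R_T(v)\le C\rho^{3/8}\le\rho^{1/4}$. ∎

*Proof of Theorem 2. Step 1.* Let $\tilde w=\beta^{-1}B^\top\nabla|x_1|^2$, and let $\eta$ solve $\eta'=A_*\eta+B\tilde w(y_i^*)$, $\eta(0)=0$. The forcing is a combination of $e^{-\mu_1t}$ and $e^{-\bar\mu_1t}$, so only the slowest modes resonate. Solving in the coordinates $x_j$ gives

$$\eta(T)=bT\,y_i^*(T)+O(\rho).$$

Here $b=|B^\top\nabla x_1|^2/\beta$ if $\mu_1$ is not real, and $b$ is twice this number otherwise. Controllability gives $b>0$. Thus, for $T\ge T_0$ with $T_0$ large,

$$\langle p_i,\tilde w(y_i^*)\rangle=y_i^*(T)^\top\Pi\eta(T)\ge\rho^2 .$$

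*Step 2.* Fix an integer $\nu\ge6C_2+11$. Apply Lemma 3 with $k=\lfloor(n-2)/(\nu Id)\rfloor$. By decreasing the constant $c$ in the theorem, we may assume that $k$ is large and that the estimate of Lemma 3 holds on $[0,T]$. Set

$$s=e^{-(C_2+2)N},\qquad v=V-s|x_1|^2+\chi^\nu(V_--V)\in\mathcal V_n .$$

The quadratic part of $v$ is $V_-+O(s)$, so $v$ is repelling.

As long as $|y_i-y_i^*|\le se^N$, the trajectory lies in $\Omega$ and $|\chi(y_i)|\le2e^{-N}\le e^{-N/2}$. By the choice of $\nu$, it follows that $|w_v(y_i)-s\tilde w(y_i)|\le s^2$. Since $A_*$ is stable, this implies $|y_i-y_i^*|\le Cs<se^N$. These bounds therefore hold on all of $[0,T]$, and $w_v(y_i)=s\tilde w(y_i^*)+O(s^2)$. By (3),

$$\mathcal J_T(v)-\mathcal J_T(V)\le-s\rho^2+CTs^2<0,$$

because $T\le CN/k$ and $k$ is large. ∎

From now on the hypotheses of Theorem 3 hold, and we omit the index $i$. Put $b_j=x_j(B)$, which is nonzero by controllability. Let $\mathbf r$ be the eigenvector of $A_*$ for $-\mu_1$ with $x_1(\mathbf r)=1$. Write $\mathcal Lf=\nabla f\cdot A_*y$ and $\partial_Bf=\nabla f\cdot B$.

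A *profile* is a function $\bar w\in C^\infty((-\infty,0])$ which vanishes near $-\infty$. Its curve $\xi$ solves $\xi'=A_*\xi+B\bar w$, with $\xi(s)=e^{-\mu_1s}\mathbf r$ near $-\infty$. The profile is *regular* if $\xi$ is injective and $A_*\xi(s)\notin\mathbb RB$ for all $s\le0$. The zero profile is regular, since $b_d\ne0$.

The next proof uses the equivalent control and high gain realization of sliding modes (Utkin, 1992).

**Proposition 2.** *For every regular profile $\bar w$ and every $\varepsilon>0$ there are $C,T_0$ with the following property. For $T\ge T_0$ there is a repelling $v\in\mathcal V_n$, with $n\le CT^{1/\vartheta}$, whose trajectory stays in $\Omega$ on $[0,T]$ and satisfies*

$$\|w_v(y)-\rho\bar w(\cdot-T)\|\le\varepsilon\rho .$$

*Proof. Step 1: a surface for the final phase.* The curve $\xi$ is properly embedded and nowhere tangent to $B$. Near each of its points there is therefore a smooth function which vanishes on the curve and whose derivative along $B$ has the sign of $b_d$. Outside a compact arc of the curve, $x_d$ is such a function. A partition of unity gives a smooth $\sigma_0$ such that $\sigma_0-x_d$ has compact support and

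$$\sigma_0=0,\qquad\partial_B\sigma_0/b_d>0\qquad\text{on the curve.}$$

Fix $L$ such that $\bar w=0$ on $(-\infty,-L]$, $e^{-3\mu_1L}\le\frac14$, and $\sigma_0=x_d$ on $\{x_1>e^{\mu_1L}/4\}$.

Under stereographic projection, $(1+|\xi|^2)(\sigma_0-x_d)$ becomes a smooth function on the sphere. Approximate it there by polynomials in $C^1$. For every $\delta\in(0,1)$ this gives a rational function $\sigma$, whose denominator is a power of $1+|\xi|^2$, with

$$|\sigma-\sigma_0|+(1+|\xi|)|\nabla(\sigma-\sigma_0)|\le\frac\delta{1+|\xi|^2}\qquad\text{on }\mathbb R^d. \tag{10}$$

Below we first choose $\epsilon_0$ small, then $\delta$ small, and then $T$ large. The constants in Steps 2 to 4 do not depend on $\delta$.

*Step 2: the sliding surface.* Put $c_1=(\mu_d-\mu_{d-1})/2$ and let $\epsilon_0\le\min\{\frac14,c_1/(d\mu_d)\}$. Apply Lemma 4 with an integer $k\asymp T^{1/\vartheta}$ in place of $n$, chosen so that $\Theta\ge(1+4\mu_1)T$. Since $\vartheta>1$, we have $k=o(T)$. Define

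$$R=\frac{\rho^3}{\rho^2+|y|^2},\qquad X_j=x_j^2+R^2,\qquad z_j=\tfrac12\log X_j\quad(j<d),$$

$$S=\rho\,\sigma(y/\rho),\qquad\Psi=\lambda e^{\psi(z)},\qquad\Sigma=S-\Psi .$$

The constant $\lambda$ is determined by $\Sigma(y_0)=0$, and $\lambda\to1$ as $T\to\infty$. We have $|\nabla R|\le1$, $|\mathcal LR|\le CR$ and $|\nabla z_j|\le CX_j^{-1/2}$. By Lemma 4(b) and (c), for $0\le t\le T$,

$$|z_1+\mu_1t|\le C',\quad|z+t\mu'|\le C'+d\mu_dt\quad\Longrightarrow\quad\Psi\le Ce^{-(\mu_{d-1}+c_1)t}, \tag{11}$$

where $C$ depends on $C'$.

Let $y$ be the sliding motion

$$y'=A_*y+Bw_{\rm eq}(y),\qquad w_{\rm eq}=-\mathcal L\Sigma/\partial_B\Sigma,\qquad y(0)=y_0 .$$

It satisfies $\Sigma(y)=0$ for as long as it exists.

*Step 3: the interval $[0,T-L]$.* Put

$$D(t)=\max_j|x_j(y(t))-e^{-\mu_jt}|,\qquad E(t)=\rho^3e^{2\mu_1t}=\rho e^{-2\mu_1(T-t)}.$$

We argue by continuation under the condition

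$$D\le E+\epsilon_0e^{-\mu_dt}. \tag{12}$$

Since $E\le e^{-\mu_1t}/4$, condition (12) gives $x_1\ge e^{-\mu_1t}/2$, $|y|\asymp e^{-\mu_1t}$ and $R\asymp E$. In particular $\sigma_0=x_d$ near $y/\rho$. So (10) gives

$$|\nabla(S-x_d)|\le\delta,\qquad|(\mathcal L+\mu_d)S|\le C\delta E .$$

It also follows from (12) that $X_j^{1/2}\asymp e^{-\mu_jt}+E$ and $|X_j^{1/2}-e^{-\mu_jt}|\le C(D+E)$. Hence (11) applies, and

$$|z_j+\mu_jt|\le C(D+E)e^{\mu_jt},\qquad|\nabla\Psi|\le Ce^{-c_1t}.$$

The constants so far do not depend on $\epsilon_0$. Choose $t_0$ such that $|\partial_B\Psi|\le|b_d|/2$ for $t\ge t_0$. For $t\le t_0$ and large $T$, Lemma 4 gives

$$\partial_B\Psi=\frac{\mu_d}{\mu_1}b_1e^{-(\mu_d-\mu_1)t}+O(\epsilon_0).$$

Condition (6) reads $\mu_db_1/(\mu_1b_d)<1$. We can therefore fix $\epsilon_0$ such that $\partial_B\Sigma/b_d\ge c$ under (12), for all small $\delta$.

On $\{\Sigma=0\}$ we have

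$$\mathcal L\Sigma=(\mathcal L+\mu_d)S-\Psi\Big[\nabla\psi(z)\cdot(\mathcal Lz+\mu')+\mu_d-\mu'\cdot\nabla\psi(z)\Big].$$

The terms in the bracket satisfy

$$|\mathcal Lz_j+\mu_j|=\frac{|R\,\mathcal LR+\mu_jR^2|}{X_j}\le CEe^{\mu_jt},\qquad|\mu_d-\mu'\cdot\nabla\psi(z)|\le e^{-\Theta}+Ck|z+t\mu'| .$$

Using (11) and $e^{-\Theta}\le\rho^4\le\delta E$, we arrive at

$$|w_{\rm eq}(y)|\le C\delta E+Cke^{-c_1t}(D+E). \tag{13}$$

Since $D(t)\le C\int_0^t|w_{\rm eq}(y)|\,ds$, Gronwall's inequality gives

$$D(t)\le C\int_0^t(\delta+ke^{-c_1s})E(s)\exp(Cke^{-c_1s})\,ds .$$

Put $t_1=\sqrt{kT}$, so that $k=o(t_1)$ and $t_1=o(T)$. For $s\ge t_1$ we have $ke^{-c_1s}\le\delta$. Therefore

$$D(t)\le e^{Ck}E(t_1)+C\delta E(t).$$

For $t\ge2t_1$ the first term is at most $\delta E(t)$. This term is also of size $\rho^{3-o(1)}$, so for $t\le2t_1$ it is less than $\epsilon_0e^{-\mu_dt}/2$. For small $\delta$, condition (12) thus holds with its right side halved. The motion therefore continues to $T-L$.

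By (13), $|w_{\rm eq}(y)|\le\rho^2$ on $[0,2t_1]$ and $|w_{\rm eq}(y)|\le C\delta E$ afterwards. Consequently

$$\|w_{\rm eq}(y)\|_{L^2(0,T-L)}+D(T-L)\le C\delta\rho. \tag{14}$$

*Step 4: the interval $[T-L,T]$.* Let $\mathcal K$ be a compact neighborhood of $\xi([-L,0])$ which omits the origin and on which $\partial_B\sigma_0/b_d>0$. On $\rho\mathcal K$ we have $X_j\asymp\rho^2$. Thus (11) applies with $t=T$ and gives

$$\Psi/\rho+|\nabla\Psi|\le Ce^{-c_1T}.$$

Hence $\Sigma(\rho\,\cdot)/\rho$ is within $C\delta$ of $\sigma_0$ in $C^1(\mathcal K)$. So $w_{\rm eq}(\rho\,\cdot)/\rho$ is uniformly within $C\delta$ of the Lipschitz function $-\mathcal L\sigma_0/\partial_B\sigma_0$. This function equals $\bar w(s)$ at $\xi(s)$.

By (14), $y(T-L)/\rho=\xi(-L)+O(\delta)$. Gronwall's inequality shows that the motion continues to $T$, with $y(T+s)/\rho=\xi(s)+O(\delta)$ for $-L\le s\le0$. Altogether,

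$$\|w_{\rm eq}(y)-\rho\bar w(\cdot-T)\|\le C\delta\rho .$$

Fix $\delta$ such that $C\delta\le\varepsilon/2$. By Lemma 1, $|y-y^*|\le C\rho$, so the motion stays in $\Omega$ for large $T$.

*Step 5: a polynomial law.* For a suitable integer $J=O(k)$, the function

$$G=b_d\,|y|^2(\rho^2+|y|^2)^J\,g(X_1,\dots,X_{d-1},S^2/\lambda^2)$$

is a polynomial of degree $O(k)$, where the constants now depend on $\sigma$. By Lemma 4(a), $G$ is a positive smooth multiple of $b_d\Sigma$ near the sliding motion. Thus $G=0$ and $\partial_BG>0$ along that motion.

Choose a polynomial $\tilde G$ with $\partial_B\tilde G=G$, $\deg\tilde G\le\deg G+1$, and $\tilde G=O(|y|^3)$ at $0$. For $K>0$ set

$$v=V_-+\beta K\tilde G .$$

This polynomial is repelling, has degree $O(T^{1/\vartheta})$, and satisfies $w_v=w_{V_-}-KG$.

Now fix $T$ and let $K\to\infty$. In this paragraph the constants may depend on $T$. Work in a compact neighborhood of the sliding motion on which $\partial_BG\ge c$. There put $\hat w=-\mathcal LG/\partial_BG$, which agrees with $w_{\rm eq}$ along the motion. Let $y_K$ be the trajectory of $v$ and $q=(w_v-\hat w)(y_K)$. Then $\frac d{dt}G(y_K)=\partial_BG\,q$, and so

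$$q'=-K\,\partial_BG\,q+O(1+|q|).$$

Since $G(y_0)=0$, the value $q(0)$ does not depend on $K$. Hence $|q(t)|\le C(e^{-cKt/2}+K^{-1})$ while $y_K$ stays in the neighborhood. By Gronwall's inequality, $y_K$ stays there up to time $T$ and converges uniformly to the sliding motion. Moreover, $w_v(y_K)\to w_{\rm eq}(y)$ in $L^2(0,T)$. A large $K$ gives the assertion. ∎

*Proof of Theorem 3. Step 1.* Let $d\ge3$. We show that regular profiles are dense in $L^2(-\infty,0)$. It suffices to approximate an arbitrary profile, which vanishes on $(-\infty,-L]$, say.

In controller canonical coordinates its curve is $(\phi,\phi',\dots,\phi^{(d-1)})$, and the profile is a linear differential expression in $\phi$. Replace $\phi$ by $\phi+\varphi q$. Here $\varphi$ is smooth, zero for $s\le-L$ and positive for $s>-L$, and $q$ is a polynomial of degree less than $2d$.

For $s>-L$ and $s'<s$, Hermite interpolation shows that the affine maps $q\mapsto\xi(s)$ and $q\mapsto\xi(s)-\xi(s')$ are onto $\mathbb R^d$. Therefore

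$$\{(s',s,q):\xi(s)=\xi(s')\}\qquad\text{and}\qquad\{(s,q):A_*\xi(s)\in\mathbb RB\}$$

are manifolds of dimension $d+2$. As $d+2<2d$, their projections to the space of polynomials $q$ are null sets. The part of the curve with $s\le-L$ is an unchanged ray. Hence arbitrarily small $q$ give regular profiles.

*Step 2.* Let $w_T$ minimize $J$. By Lemma 1, $w_T(T+s)/\rho$ is the restriction of a member of the compact family

$$\{B^\top e^{-sA_*^\top}a:\ |a|\le C\}\subset L^2(-\infty,0).$$

Cover this family by finitely many balls of radius $\varepsilon'$ centered at regular profiles, and apply Proposition 2 to each center. For $T_0\le T\le cn^\vartheta$ we obtain a repelling $v\in\mathcal V_n$ with $\|w_v(y)-w_T\|\le2\varepsilon'\rho$. Then

$$\mathcal J_T(v)-\min J=\mathcal Q(w_v(y)-w_T)\le C\varepsilon'^2\rho^2 .$$

Thus $\mathcal R_T(v)\ge1-C\varepsilon'^2$, which proves the first assertion for $d\ge3$.

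*Step 3.* Let $d=2$. As $T\to\infty$, the function $p(T+s)/\rho$ converges in $L^2(-\infty,0)$ to $p_\infty(s)=B^\top e^{-sA_*^\top}\Pi\mathbf r$. This limit is not zero, by controllability. Take a profile having positive inner product with $p_\infty$, and let $\bar w$ be a small positive multiple of it.

Then $x_1(\xi)$ is strictly decreasing and $A_*\xi$ avoids $\mathbb RB$, so $\bar w$ is regular. Also $\int p_\infty\bar w\,ds>\frac\beta2\int\bar w^2ds$. Proposition 2 and (3) give a repelling $v$ with $\mathcal J_T(v)\le\mathcal J_T(V)-c\rho^2$. Hence $\mathcal R_T(v)\ge\mathcal R_0$ for some $\mathcal R_0>0$ independent of $n$ and $T$.

*Step 4.* Fix $n$, $T$ and the polynomial $v$ just constructed. Comparing a solution $v_\gamma$ of (4) with $v$ gives $\mathcal J_T(v_\gamma)\le\mathcal J_T(v)+C_v\gamma$. This proves the last assertion. ∎
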